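# On the Amount of Known Information that Makes Finding Possible Winners Hard

Claude

*Autonomous unpublished manuscript*

## Abstract

The Possible Winner problem asks whether given partial votes can be completed so that a given candidate is a co-winner. Dey and Misra showed that two undetermined pairs per vote make it NP-complete for the Borda, Copeland$^\alpha$, maximin, and Bucklin rules. When all votes are empty, it is trivial again. We study how far the hardness extends towards this extreme, by allowing at most $k$ *known* pairs in every vote over $m$ candidates.

The four rules now behave very differently. For maximin, one known pair per vote gives NP-completeness. For Copeland$^\alpha$ with fixed rational $\alpha$, the problem is polynomial for constant $k$. Under the Exponential Time Hypothesis (ETH), the best degree of the polynomial is $2^{\Theta(k)}$ if $1/2<\alpha<1$ and $\Theta(k^2)$ otherwise. In the first case, $\varepsilon\log m$ known pairs give NP-completeness. In the second case, and for Borda and Bucklin, $m^\varepsilon$ known pairs do so, while under ETH $m^{o(1)}$ do not. Borda and Bucklin are fixed-parameter tractable in $k$.

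## 1 Introduction

Voters who face many alternatives rarely rank all of them. In a survey or a crowdsourcing task, each participant may compare only a few pairs. Konczak and Lang [14] proposed to model incomplete votes as partial orders and to ask which candidates win in some completion. This Possible Winner problem is NP-complete for Copeland, maximin, and Bucklin [15], and for every pure scoring rule other than plurality and veto [2, 3]. It has been parameterized by the number of candidates, the number of voters, and the total number of undetermined pairs [4, 12].

Dey and Misra [7] found, for many rules, the least $t$ such that the problem is NP-complete with at most $t$ undetermined pairs per vote. Their hard instances consist of almost complete votes, so they say nothing about elections in which *every* voter reveals little. The same holds for the results of Chakraborty and Kolaitis on partial chains [5], whose votes omit at most two candidates. Truncated ballots [1] are also fairly informative, since naming a favorite fixes $m-1$ pairs. Halpern, Hossain, and Tucker-Foltz [9] do study voters who make few comparisons, but their questions are information-theoretic. We know of no earlier complexity analysis in terms of the number of known pairs per vote.

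### 1.1 Our Contribution

Suppose that there are $m$ candidates and $n$ votes, each with at most $k$ known pairs, and let $N=m+n$. We prove the following.

- For maximin, the problem is NP-complete for $k=1$ [Theorem 7]. It is NP-complete when every vote has *exactly* $t(m)$ undetermined pairs, for any polynomial-time computable $t$ with $2\le t(m)\le\binom m2-1$ [Theorem 8]. All remaining values are easy.
- For Copeland$^\alpha$ with rational $\alpha$, the problem can be solved in time $f(k)N^{2^{O(k)}}$ if $1/2<\alpha<1$, and in time $f(k)N^{O(k^2)}$ otherwise [Theorem 6]. Under ETH, both exponents are optimal up to the hidden constants [Theorem 4].
- For Borda and Bucklin, the problem is fixed-parameter tractable in $k$ [Theorems 1 and 9].
- For the scoring rule $(2,1,\dots,1,0)$, NP-completeness begins at $k=(1/2+o(1))m$ [Theorem 2].

Table 1 gives the consequences when $k$ is bounded by a function of $m$. All $\alpha\in(0,1)$ have the same threshold in [7], whereas here there is a jump at $\alpha=1/2$.

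| Voting rule | NP-complete | Not NP-hard (ETH) | In P | Not in P (ETH) | Least hard $t$ [7] |
|---|---|---|---|---|---|
| Maximin | $1$ | $0$ | $0$ | $1$ | $2$ |
| Copeland$^\alpha$, $\frac12<\alpha<1$ | $\varepsilon\log m$ | $o(\log m)$ | $O(1)$ | $\omega(1)$ | $1$ |
| Copeland$^\alpha$, other $\alpha$ | $m^\varepsilon$ | $m^{o(1)}$ | $O(1)$ | $\omega(1)$ | $1$ or $2$ |
| Bucklin | $m^\varepsilon$ | $m^{o(1)}$ | $O(\log m)$ | $\omega(\log m)$ | $2$ |
| Borda | $m^\varepsilon$ | $m^{o(1)}$ | $O\big(\sqrt{\log m/\log\log m}\big)$ | $\omega(\log^2m)$ | $2$ |
| $(2,1,\dots,1,0)$ | $\frac m2+m^\varepsilon$ | $\frac m2-2$ | $\frac m2-2$ | $\frac m2+m^\varepsilon$ | $m-1$ |

**Table 1.** The four middle columns list bounds on the number of known pairs per vote. Here $\varepsilon>0$ is any constant and $\alpha$ is rational.

## 2 Preliminaries

A *partial vote* is a strict partial order on the set of candidates, and a *completion* is a linear order containing it. For complete votes, $w(x,y)$ is the number of votes that rank $x$ above $y$. We say that $x$ *beats*, *ties*, or *loses to* $y$ if $w(x,y)$ is greater than, equal to, or less than $n/2$.

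**Scoring rules.** Each position in a vote carries a number of points, and the highest total wins. Borda uses $(m-1,\dots,1,0)$.

**Copeland$^\alpha$.** Fix a rational $\alpha\in[0,1]$. Let $p(x,y)$ be $1$, $\alpha$, or $0$ if $x$ beats, ties, or loses to $y$. The winners maximize $\sum_{y\ne x}p(x,y)$.

**Maximin.** The winners maximize $\min_{y\neq x}w(x,y)$.

**Bucklin.** Take the least $\ell$ such that some candidate is in the top $\ell$ positions of more than $n/2$ votes. The winners are the candidates who occur most often in the top $\ell$ positions.

**Definition (Possible Winner).** Given $n\ge1$ partial votes and a candidate $c$, decide whether $c$ is among the winners in some completion of the votes.

**Known pairs.** A pair is *known* in a vote if it is comparable, possibly by transitivity. Otherwise it is *undetermined*. The bound $k\ge1$ applies to all votes. Bounds that depend on $m$ are assumed computable and nondecreasing.

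A vote *mentions* the at most $2k$ candidates in its known pairs. An unmentioned candidate can be placed anywhere. A completion of the restriction of a vote to a subset of the candidates always extends to a completion of the whole vote. We write $P_v$ for the set of candidates known to be above $c$ in vote $v$.

**Results that we use.** ETH asserts that for some $\delta>0$, 3-SAT with $q$ variables cannot be solved in time $O(2^{\delta q})$. Under ETH, no problem solvable in time $2^{N^{o(1)}}$ is NP-hard.

- **(F1)** For Borda, Copeland$^\alpha$, and Bucklin, Possible Winner can be solved in time $2^{m^{O(1)}}n^{O(1)}$ [12].
- **(F2)** Given $n$ subsets of $\{0,\dots,a\}^r$, where $a\ge 2$, and a vector $b$, one can decide whether some choice of one vector per set has sum at most $b$. The time is $(ar)^{O(r^2)}$ times a polynomial. After adding slack, this is a case of combinatorial $n$-fold integer programming [13].
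- **(F3)** For Borda and for $(2,1,\dots,1,0)$, the following is NP-hard: given $r^{O(1)}$ partial votes over $r$ candidates and an integer $S\le r^{O(1)}$, decide whether some completion keeps every score at most $S$. This is because the distinguished candidate has a fixed score in the reductions of [7]. Their Borda reduction is from Three Dimensional Matching with $r-2$ elements, so for Borda, ETH excludes time $2^{o(r)}$ [10].
- **(F4)** Multicolored Independent Set asks for an independent set with one vertex in each part of a partition $V_1,\dots,V_q$ of a graph $G$. It is NP-complete and W[1]-hard in $q$, and under ETH it has no $f(q)|G|^{o(q)}$ algorithm [6]. Feedback Arc Set and Vertex Cover are NP-complete [11]. Under ETH, Vertex Cover has no $2^{o(|V|+|E|)}$ algorithm [6].

## 3 Results

All results concern co-winners, and membership in NP is always immediate. A star marks a statement whose proof is wholly or partly in the appendix.

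### 3.1 Scoring Rules

We start with Borda. The *lead* of $x$ in a complete vote is its Borda score minus that of $c$. Thus $c$ wins exactly when no candidate has a positive total lead.

**Theorem 1 [⋆].** *For Borda, Possible Winner is NP-complete with at most $m^\varepsilon$ known pairs per vote. Under ETH, it is not in P for any bound that is $\omega(\log^2m)$. It can be solved in time $2^{k^{O(1)}}N^{O(1)}$, and in time $2^{O(k^2\log k)}N^{O(1)}$ if $m\ge(k+2)^2$.*

*Proof of the lower bounds.* Take an instance of (F3) with $n$ votes. We may assume that $r$ is even, since we can add a candidate who is always last and increase $S$ by $n$.

Adding two mutually reversed complete votes, and increasing $S$ by $r-1$, preserves the answer. It increases $S+n$ by the odd number $r+1$. By repeating this, we can make
$$m=(S+n+r+1)/2$$
an integer within $O(r)$ of any prescribed value that exceeds a suitable polynomial in $r$.

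Add $c$ and $m-r-1$ unmentioned candidates. In every old vote, put $c$ below all old candidates. Add two votes that rank the old candidates in opposite orders and contain nothing else. Every vote has at most $r^2$ known pairs.

Consider a completion, and let $\sigma(x)$ be the score of an old candidate $x$ in the induced completion of the old instance. The total lead of $x$ is at least
$$\sigma(x)+n+(r-1)-2(m-1)=\sigma(x)-S.$$
Equality holds for all $x$ if the unmentioned candidates are directly below $c$ in every vote and $c$ is first in the two new votes. The unmentioned candidates then have negative leads. So the instances are equivalent.

A polynomially large $m$ gives NP-hardness. For a bound that is $\omega(\log^2m)$, take $m\approx2^{\delta r}$ with $\delta>0$ arbitrarily small. The bound exceeds $r^2$ for large $r$, so a polynomial algorithm would solve (F3) in time $2^{O(\delta r)}$. ∎

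The rule $(2,1,\dots,1,0)$ needs linearly many undetermined pairs per vote to be hard [7]. It needs linearly many known pairs too.

**Theorem 2.** *For $(2,1,\dots,1,0)$, Possible Winner is in P with at most $m/2-2$ known pairs per vote, and NP-complete with at most $m/2+m^\varepsilon$.*

*Proof.* We use the equivalent vector $(1,0,\dots,0,-1)$, so that scores sum to zero.

Let $k\le m/2-2$. The case $n=1$ is trivial. For $n\ge2$, order the votes cyclically. At least four candidates are maximal in vote $v$ and minimal in vote $v+1$. Greedily choose such a candidate $x_v$ for every $v$, with cyclically consecutive choices distinct. Rank $x_v$ first and $x_{v-1}$ last in vote $v$. All scores are zero, so $c$ wins.

For hardness, take an instance of (F3). We may assume $S\ge0$, since otherwise the answer is no. Add candidates $d,y_1,z_1,\dots,y_j,z_j$, and set $c=z_1$. Every vote contains the pairs $y_i\succ z_i$ for all $i$. The votes are:

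- the old votes, with $y_1\succ d\succ z_1$ added;
- for each old candidate $x$, $S$ votes that order $d$ and the old candidates linearly, with $d$ first and $x$ last;
- $rS$ votes that put every old candidate above $d$.

Each vote has at most $j+(r+1)^2$ known pairs. This is at most $m/2+m^\varepsilon$ for a polynomially large $j$.

Since $c$ is never first, it wins exactly when all scores are zero. In that case no $y_i$ or $z_i$ is ever first or last. An old candidate then has its score in the old instance, minus $S$, plus its number of first places in the last group. Its old score is therefore at most $S$. Conversely, if all old scores are at most $S$, the $rS$ first places can be distributed to make all scores zero. ∎

### 3.2 Copeland$^\alpha$ Voting Rule

Let $D$ consist of $c$ and all candidates mentioned in at least $n/2$ votes. Then $|D|\le4k+1$. Given a completion, for $a\in D\setminus\{c\}$ and $x\notin D$ put
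$$\delta_a(x)=p(c,x)-p(a,x).$$
This is what $c$ gains over $a$ from the contests with $x$.

A set $H$ disjoint from $D$ is a *support* if the votes restricted to $D\cup H$ have a completion in which

- $c$ loses to no member of $H$, and
- no member of $D$ has a higher score than $c$.

When there are many candidates, a support is all that $c$ needs.

**Lemma 3 [⋆].**

*(a) If $c$ is a possible winner of the restriction to some $K\supseteq D$, then $c$ is a possible winner.*

*(b) Let $H$ be a support, and suppose that $n\ge3$, $s\ge|H|+4k+1$, and $m\ge9s^3$. Let $Y$ consist of the $s^2$ least often mentioned candidates outside $D\cup H$. Then $c$ is a possible winner of the restriction to $D\cup H\cup Y$.*

We now prove our main lower bound. A candidate who ties $c$ can gain $\alpha$ for $c$ against one rival while costing it $1-\alpha$ against all later rivals. If $c$ beat that candidate instead, the gain would be only $1-\alpha$. For $\alpha>1/2$ we can therefore force the ties, and for $\alpha<1$ their cost grows geometrically along a sequence of rivals.

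**Theorem 4.** *Consider Possible Winner for Copeland$^\alpha$ with rational $\alpha$.*

1. *For every $\alpha\in[0,1]$, it is W[1]-hard in $k$ and NP-complete with at most $m^\varepsilon$ known pairs per vote. Under ETH, it has no $f(k)N^{o(k^2)}$ algorithm, and it is not in P for any bound on $k$ that tends to infinity.*
2. *For $1/2<\alpha<1$, it is NP-complete with at most $\varepsilon\log m$ known pairs per vote. Under ETH, it has no $f(k)N^{o(\alpha^{-k})}$ algorithm.*

*Proof.* We reduce from Multicolored Independent Set with parts $V_1,\dots,V_q$.

**Candidates.** We use $c$, *rivals* $a_1,\dots,a_r$, a set $X$ of *items*, and a padding set $F$. Every item $x$ has an *owner* $o(x)$ among the rivals. Every $x\in X\cup F$ has a *budget* $\beta(x,a)$ for each rival $a$, which is zero unless stated otherwise. Some pairs of items *conflict*. There are four kinds of items.

- *Vertex items.* Each vertex $v$ has a left copy $v^L$ and a right copy $v^R$, each with budget $2$ for its owner. The copies form $2q$ *classes* $V_j^L,V_j^R$, and all members of a class have the same owner. The items $u^L$ and $v^R$ conflict if $u,v$ are adjacent or are distinct vertices of the same part.
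- *Guards.* Each class has a guard, which has budget $6$ for its own owner and conflicts with every member of the class.
- *Spare items.* Each has budget $2$ for its owner.
- *Tie items.* Each has budget $1$ for its owner and budget $-1$ for some rivals of larger index. They are used only if $1/2<\alpha<1$.

A *unit* is a class, a guard, or a spare item. Suppose that $a_i$ owns $u_i$ units and $h_i$ tie items, and that $e_i$ tie items have budget $-1$ for $a_i$. We will choose these numbers so that
$$u_i+\alpha h_i-(1-\alpha)e_i=i\qquad(1\le i\le r).\tag{1}$$
The owner of a guard will precede the owner of its class, and no rival will own both a left and a right class. In particular, conflicting items have different owners.

**Votes.** Six votes are empty. Every other vote contains $a_i\succ c$ for all $i$, together with the pairs listed here.

- For each $x\in X\cup F$ and each rival $a$, there are $6-\beta(x,a)$ votes with $a\succ x\succ c$.
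- For each conflict $\{x,y\}$, there are four *conflict votes* with $o(x)\succ y\succ c$ and $o(y)\succ x\succ c$.
- If necessary, there is one vote with no further pairs, so that $n$ is even when there are tie items and odd otherwise.

Thus $k=r+4$ suffices. Take $F$ so large that more than $3n/4$ votes mention a member of $F$ and $m\ge9(|X|+4k+1)^3$. Then $D=\{c,a_1,\dots,a_r\}$, and every rival beats $c$ in every completion.

A completed conflict vote for $\{x,y\}$ *harms* $x$ if it ranks $o(x)$ above $x$. It harms $x$ or $y$, since otherwise $x\succ o(x)\succ y\succ o(y)\succ x$.

Put $g_a(x)=w(x,a)-w(x,c)$. This is the number of votes with $c\succ x\succ a$ minus the number with $a\succ x\succ c$. Only the six empty votes can be of the first kind. Hence
$$g_a(x)\le\beta(x,a),\qquad g_{o(x)}(x)\le\beta(x,o(x))-\#\{\text{votes harming }x\}.\tag{2}$$
The following facts are immediate from the definitions.

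- (i) If $g_a(x)\le0$, then $\delta_a(x)\le0$.
- (ii) If $n$ is even, $1/2<\alpha<1$, and $g_a(x)\le1$, then $\delta_a(x)\le\alpha$, with equality only if $x$ ties $c$.
- (iii) If $x$ ties $c$ and $g_a(x)\le-1$, then $\delta_a(x)=\alpha-1$.

**Forward direction.** Given a multicolored independent set, let $H$ contain both copies of its vertices and all guards, spare items, and tie items. The only conflicts inside $H$ are between a guard and the chosen member of its class. Complete the restriction to $D\cup H$ as follows.

- In an empty vote, use $c\succ H\succ\text{rivals}$.
- If a vote mentions exactly one $x\in H$, through $a\succ x\succ c$, use $a\succ x\succ\text{other rivals}\succ c\succ\text{rest}$.
- In a conflict vote for a guard $z$ and a chosen item $x$, use $o(z)\succ x\succ o(x)\succ z\succ\text{other rivals}\succ c\succ\text{rest}$.
- In all remaining votes, use $a_r\succ\dots\succ a_1\succ c$, and put each $x\in H$ either above all rivals or below $c$.

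The last group has more than $3n/4$ votes. So we can arrange that $w(x,c)=n/2$ for tie items and $w(x,c)=\lceil n/2\rceil-1$ for all other $x\in H$.

If $x\in H$ is not a tie item, then $c$ beats $x$ and $g_{o(x)}(x)=2$. So $\delta_{o(x)}(x)=1$, and $\delta_a(x)\ge0$ for all $a$. A tie item has $g_a(x)=\beta(x,a)$ for every $a$. Its value $\delta_a(x)$ is therefore $\alpha$, $0$, or $\alpha-1$ for budget $1$, $0$, or $-1$.

From the contests inside $D$, the rival $a_i$ gets $i$ points and $c$ gets none. By (1), $H$ is a support. By Lemma 3, $c$ is a possible winner.

**Reverse direction.** Fix a completion in which $c$ wins. Call a vertex item *active* if it is harmed at most once. Conflicting vertex items cannot both be active. By (2) and (i), an inactive vertex item $x$ has $\delta_{o(x)}(x)\le0$. If a class has two active members, its guard $z$ is harmed at least six times, so $\delta_{o(z)}(z)\le0$.

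We prove four claims by induction on $i$:

- $a_i$ loses to all later rivals;
- every guard $z$ owned by $a_i$ has $\delta_{a_i}(z)=1$;
- every class owned by $a_i$ has an active member;
- every tie item owned by $a_i$ ties $c$.

Assume the claims for all smaller indices. Then $a_i$ beats $c$ and all earlier rivals. Since $c$ wins,
$$i+\sum_{j>i}p(a_i,a_j)\le\sum_{x\in X\cup F}\delta_{a_i}(x).\tag{3}$$

A class owned by $a_i$ has at most one active member, because its guard has an earlier owner. So each unit of $a_i$ contributes at most $1$ to the right side of (3). Each of its tie items contributes at most $\alpha$, by (ii). The $e_i$ earlier tie items with budget $-1$ contribute $\alpha-1$ each, by (iii). All other terms are nonpositive, by (i).

By (1), the right side of (3) is at most $i$. So all these bounds are attained, which gives the last three claims. Also $p(a_i,a_j)=0$ for $j>i$. This gives the first claim, because $n$ is odd or $\alpha>0$.

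Every class therefore has an active member. The conflicts force the active members of $V_j^L$ and $V_j^R$ to be copies of one vertex, and they force these $q$ vertices to be independent.

**Parameters for part 1.** Use no tie items, and let $u_i=i$ and $r=3\lceil2\sqrt q\rceil$. Each third of the rivals owns at least $2q$ units. Give the guards to the first third, the left classes to the second, and the right classes to the last. All other units are spare items. Here $k=O(\sqrt q)$.

**Parameters for part 2.** Write $\alpha=\mu/\nu$ with positive integers $\mu,\nu$, and let $E_i=\sum_{j<i}h_j$. For $i<\mu$, set $u_i=i$ and $h_i=e_i=0$. For $i\ge\mu$, set
$$u_i=i-\mu,\qquad e_i=\mu\lfloor E_i/\mu\rfloor,\qquad h_i=(\nu-\mu)\lfloor E_i/\mu\rfloor+\nu .$$
All these units are spare items. Equation (1) holds, and enough earlier tie items exist since $e_i\le E_i$. Moreover $E_{\mu+1}=\nu$, and for $i\ge\mu$,
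$$E_i/\alpha\le E_{i+1}\le E_i/\alpha+\nu .$$

Stop as soon as there are at least $2q\nu$ tie items. This takes $\log_{1/\alpha}q+O(1)$ rivals and $O(q)$ tie items. Add three more rivals, each with
$$h_i=0,\qquad e_i=2q\nu,\qquad u_i=i+2q(\nu-\mu)\ge2q.$$
In order, they own the guards, the left classes, and the right classes, together with spare items. Here $k=\log_{1/\alpha}q+O(1)$.

Both constructions take time polynomial in $|G|$, so (F4) gives W[1]-hardness and both running time bounds. Enlarging $F$ polynomially ensures $k\le m^\varepsilon$ in part 1 and $k\le\varepsilon\log m$ in part 2. Any bound on $k$ that tends to infinity is met by enlarging $F$ by a function of $q$. A polynomial algorithm for such a bound would thus contradict (F4) under ETH. ∎

The two constructions require supports of size $\Theta(k^2)$ and $2^{\Theta(k)}$. These are the worst possible orders of growth, which yields matching algorithms.

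**Lemma 5 [⋆].** *Every possible winner has a support of size at most $h$, where $h=O(k^2)$ if $\alpha\in[0,1/2]\cup\{1\}$, and $h=2^{O(k)}$ if $1/2<\alpha<1$.*

**Theorem 6 [⋆].** *For fixed rational $\alpha$ and $h$ as in Lemma 5, Possible Winner for Copeland$^\alpha$ can be solved in time $2^{h^{O(1)}}N^{O(h)}$.*

This time is $2^{N^{o(1)}}$ when $k=o(\log m)$. For $\alpha\in[0,1/2]\cup\{1\}$, it is $2^{N^{o(1)}}$ whenever $k=m^{o(1)}$.

### 3.3 Maximin and Bucklin Voting Rules

For maximin, a single known pair per vote is enough. The proof uses the classical observation that a cycle of large majorities must be long; see, for example, [8].

**Theorem 7.** *For maximin, Possible Winner is NP-complete when every vote has exactly one known pair.*

*Proof.* We reduce from Feedback Arc Set. We are given a loopless digraph with $q$ arcs and an integer $0\le f<q$. The question is whether some order of the vertices has at most $f$ backward arcs.

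The $m$ candidates are the vertices and two more candidates $a,c$. Each arc $(x,y)$ gives a vote $x\succ y$. There are also $q(m-1)-f$ copies of the vote $a\succ c$. Thus
$$n=qm-f>q(m-1).$$

For the forward direction, let $x_1,\dots,x_{m-2}$ be an order with at most $f$ backward arcs. Set $x_0=c$ and $x_{m-1}=a$, and define
$$R_j:\quad x_j\succ\dots\succ x_{m-1}\succ x_0\succ\dots\succ x_{j-1}.$$
Say that a vote *breaks* $j\in\{1,\dots,m-1\}$ if it ranks $x_j$ above $x_{j-1}$.

Complete the vote of a forward arc to $R_0$, which breaks nothing. Complete the vote of a backward arc $(x_j,x_i)$ to $R_j$ with $c$ moved to the top, which breaks only $j$. A copy of $a\succ c$ can be completed to any $R_j$ with $j\ge1$, which again breaks only $j$.

There are at most $q(m-1)$ breaks in total, and fewer than $q$ come from arcs. So we can distribute the copies so that every $j$ is broken at most $q$ times. Every candidate other than $c$ then has score at most $q$. Since $c$ is first in $q$ votes, it wins.

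For the reverse direction, suppose that $c$ wins. As $w(c,a)\le q$, every candidate $x$ has an opponent $\varphi(x)$ with $w(x,\varphi(x))\le q$. We take $\varphi(c)=a$.

The map $\varphi$ has a cycle, say of length $\ell$. Every vote ranks some $x$ on this cycle above $\varphi(x)$, so $n\le q\ell$. Hence $\ell=m$. Name the candidates $x_0=c,x_1,\dots,x_{m-1}=a$ so that $\varphi(x_j)=x_{j-1}$.

At most $q(m-1)$ votes break some $j$, so at least $q-f$ votes equal $R_0$. These votes rank $c$ above $a$, so they belong to arcs. Those arcs are forward in the order $x_1,\dots,x_{m-2}$. ∎

Maximin is in P with at most one undetermined pair per vote [7], and it is trivial when all votes are empty. Everything in between is hard.

**Theorem 8.** *Let $t$ be polynomial-time computable, with $2\le t(m)\le\binom m2-1$ for $m\ge3$. For maximin, Possible Winner is NP-complete when every vote has exactly $t(m)$ undetermined pairs.*

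*Proof.* From a Feedback Arc Set instance, build the instance of Theorem 7. Also build an equivalent instance with at most two undetermined pairs per vote, which is possible by [7]. Let $m$ be ten times the larger number of candidates.

We pad one of the instances to $m$ candidates. The number $s$ of added candidates satisfies $\binom s2\ge\frac12\binom m2$. Any linear order on them contains a partial order with any prescribed number of known pairs up to $\binom s2$: delete covering pairs one at a time.

If $t(m)\le\frac12\binom m2$, use the second instance and put the new candidates below all others. This does not affect whether $c$ wins. In each vote, leave the required number of further pairs undetermined among the new candidates.

Otherwise, add $s$ isolated vertices to the digraph and apply Theorem 7. In its forward direction, take these vertices as $x_1,\dots,x_s$. For each $2\le j\le s$, designate in advance $q$ copies of $a\succ c$ to become $R_j$. All other votes then rank $x_1\succ\dots\succ x_s$.

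Each vote now has an intended order on the new candidates that does not depend on the solution. Add to it a suborder of that order with $\binom m2-t(m)-1$ known pairs. The winning completion of a yes-instance survives, and adding pairs cannot turn a no-instance into a yes-instance. ∎

Finally, Bucklin with few known pairs is a covering problem.

**Theorem 9.** *For Bucklin, Possible Winner is NP-complete with at most $m^\varepsilon$ known pairs per vote. Under ETH, it is not in P for any bound that is $\omega(\log m)$. It can be solved in time $2^{k^{O(1)}}N^{O(1)}$, and in time $2^kN^{O(1)}$ if $m\ge6k+5$.*

*Proof.* For $m<6k+5$, use (F1). So let $m\ge6k+5$ and $M=\lfloor n/2\rfloor$. We claim that $c$ is a possible winner exactly when the sets $P_v$ of some $M+1$ votes have empty intersection.

If $c$ wins at level $\ell$, it is in the top $\ell$ positions of $M+1$ votes. A common member of their sets $P_v$ would have a majority at level $\ell-1$, which is impossible.

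The converse is trivial for $n=1$, so let $n\ge2$ and hence $M\ge n/3$. Begin each of the $M+1$ votes with $P_v$ followed by $c$. No candidate other than $c$ has been placed more than $M$ times.

Fill the remaining top $k+1$ positions of all votes one at a time. Each time, use a candidate other than $c$ who is neither mentioned nor already placed in that vote, and who has been placed fewer than $M$ times. At most $1+2k+k+3(k+1)<m$ candidates are excluded. In the end only $c$ has a majority at level $k+1$, so it wins. This proves the claim.

For the algorithm, try each vote $v$. By dynamic programming over the subsets of $P_v$, find the fewest votes, including $v$, whose sets have empty intersection. Accept if this number is at most $M+1$ for some $v$.

For hardness, take a Vertex Cover instance $(V,E)$ with budget $b\ge1$. Let $U=E\cup W$, where $W$ consists of $|V|$ new elements. Form the following subsets of $U$: the edges at each vertex, the singletons of $W$, and $2b-1$ empty sets. Each such set $A$ gives a vote with the pairs $u\succ c$ for $u\in U\setminus A$. Thus $k\le|V|+|E|$. Add unmentioned candidates so that $m\ge6k+5$.

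Here $M+1=|V|+b$. By the claim, $c$ is a possible winner exactly when $|V|+b$ of the sets cover $U$, that is, when there is a vertex cover of size at most $b$. A polynomially large $m$ gives NP-hardness. Taking $m\approx2^{\delta|U|}$ for arbitrarily small $\delta>0$ gives the ETH bound. ∎

## 4 Conclusion

The hardness found by Dey and Misra extends to very different distances for different rules. For maximin it persists until the votes are empty. For the other rules considered here it ends earlier, assuming ETH, and for Copeland$^\alpha$ the point at which it ends depends on whether $1/2<\alpha<1$.

Two gaps remain. For Borda, we locate the end of polynomial-time solvability only between about $\sqrt{\log m}$ and $\log^2m$ known pairs. For Copeland$^\alpha$ with $1/2<\alpha<1$, we do not determine the base of the exponential in the degree.

## References

1. D. Baumeister, P. Faliszewski, J. Lang, J. Rothe. Campaigns for lazy voters: truncated ballots. *AAMAS*, 2012.
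2. D. Baumeister, J. Rothe. Taking the final step to a full dichotomy of the possible winner problem in pure scoring rules. *Inf. Process. Lett.*, 2012.
3. N. Betzler, B. Dorn. Towards a dichotomy for the possible winner problem in elections based on scoring rules. *J. Comput. Syst. Sci.*, 2010.
4. N. Betzler, S. Hemmann, R. Niedermeier. A multivariate complexity analysis of determining possible winners given incomplete votes. *IJCAI*, 2009.
5. V. Chakraborty, P. G. Kolaitis. The complexity of possible winners on partial chains. arXiv:2002.12510.
6. M. Cygan et al. *Parameterized Algorithms*. Springer, 2015.
7. P. Dey, N. Misra. On the exact amount of missing information that makes finding possible winners hard. arXiv:1610.08407.
8. J. A. Ferejohn, D. M. Grether. On a class of rational social decision procedures. *J. Econ. Theory*, 1974.
9. D. Halpern, S. Hossain, J. Tucker-Foltz. Computing voting rules with elicited incomplete votes. arXiv:2402.11104.
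10. K. Jansen, F. Land, K. Land. Bounding the running time of algorithms for scheduling and packing problems. *SIAM J. Discrete Math.*, 2016.
11. R. M. Karp. Reducibility among combinatorial problems. In *Complexity of Computer Computations*, 1972.
12. D. Knop, M. Koutecký, M. Mnich. Voting and bribing in single-exponential time. *ACM Trans. Econ. Comput.*, 2020. arXiv:1812.01852.
13. D. Knop, M. Koutecký, M. Mnich. Combinatorial $n$-fold integer programming and applications. *Math. Program.*, 2020.
14. K. Konczak, J. Lang. Voting procedures with incomplete preferences. *IJCAI Workshop on Advances in Preference Handling*, 2005.
15. L. Xia, V. Conitzer. Determining possible and necessary winners under common voting rules given partial orders. *J. Artif. Intell. Res.*, 2011.

## Appendix

### The algorithm of Theorem 1

For $m<(k+2)^2$, use (F1). Otherwise, let $n_x$ be the number of votes with $x\in P_v$. Call $x$ *heavy* if $n_x>n/2$ and *light* if $n_x\le n/(k+1)$. Fewer than $2k$ candidates are heavy, and fewer than $k(k+1)$ are not light.

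Let $Q_v$ consist of the heavy candidates outside $P_v$ and all candidates known to be below one of them in $v$. Then $|Q_v|<3k$, and $Q_v$ is disjoint from $P_v\cup\{c\}$.

Modify each vote of a completion in three steps.

1. Move $P_v\cup\{c\}$ to the top, keeping its order.
2. Move $Q_v$ to the bottom, keeping its order.
3. Put $k$ light unmentioned candidates directly below $c$. They exist because $m-1-2k-k(k+1)\ge k$.

The result is a completion, and no heavy candidate's lead has increased.

In any completion of this form, a light candidate $x\neq c$ has total lead at most $kn_x-(n-n_x)\le0$. Any other candidate who is not heavy has total lead at most $kn_x-(k+1)(n-n_x)\le0$. So $c$ is a possible winner exactly when the sets $P_v$ and $Q_v$ can be ordered so that no heavy candidate has a positive total lead.

A heavy candidate in $P_v$ has a lead between $1$ and $k$. One in $Q_v$ has lead $|P_v|+1-m$ plus an integer between $0$ and $3k$. Subtract the fixed terms and enumerate the at most $k!\,(3k)!$ choices for each vote. This gives an instance of (F2) with $r<2k$ and $a=3k$. ∎

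### Proof of Lemma 3

(a) Extend a winning completion on $K$. Put each candidate outside $K$ below all of $K$ in every vote that does not mention it. These votes are a majority, so every member of $K$ beats every outsider. All scores in $K$ increase by $m-|K|$, and every outsider scores less than that.

(b) Call a vote *bad* if it mentions a member of $Y$, and *good* otherwise. The number $b$ of bad votes satisfies
$$b\le\frac{2kn\,s^2}{m-s}<\frac n{16}.$$
In particular, $b=0$ for $n\le16$. For all $n\ge3$ it follows that
$$\lceil n/4\rceil+b<n/2,\qquad 2b+1<n/2.\tag{4}$$

Since $|H|+4\le s$, we can partition $Y$ into groups $Z_1,\dots,Z_4$ and $Y_x$ for $x\in H$, each of size at least $s$. Take the completion on $D\cup H$ that witnesses the support, and extend it arbitrarily in the bad votes.

In each good vote, insert a cyclic rotation of $Z_1\succ Z_2\succ Z_3\succ Z_4$ directly below $c$, followed directly by all groups $Y_x$. Use each rotation at most $\lceil n/4\rceil$ times. Then, for each $x\in H$, move $Y_x$ to the top in $b+1$ good votes that rank $x$ above $c$, or in all such votes if there are fewer.

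By (4), $c$ beats all of $Y$. Also every member of $Z_i$ beats every member of $Z_{i+1}$, with indices modulo $4$, and every member of each $Y_x$.

The group $Y_x$ is above $x$ in the good votes that rank $c$ above $x$. There are at least $n/2-b$ of these, since $c$ does not lose to $x$. It is also above $x$ in $b+1$ further votes, or else in all good votes. So every member of $Y_x$ beats $x$.

Let $K=D\cup H\cup Y$. Every member of $H\cup Y$ loses to at least $s$ candidates, so it scores less than $|K|-s\le|Y|$. The candidate $c$ gains $|Y|$ points from $Y$, and no member of $D$ gains more. Hence $c$ wins. ∎

### Proof of Lemma 5

Fix a winning completion. In its restriction to $D\cup H$, the score of $c$ minus that of $a\in D\setminus\{c\}$ is
$$b_a+\sum_{x\in H}\delta_a(x),\tag{5}$$
where $b_a\ge-|D|$ depends only on the orders on $D$. This is nonnegative when $H$ contains all candidates outside $D$. Call $x$ a *helper* of $a$ if $\delta_a(x)>0$. The candidate $c$ loses to no helper.

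We first show how to *break a tie*. Suppose that $x\notin D$ ties $c$. Since fewer than $n/2$ votes mention $x$, some vote ranks $x$ above $c$ without mentioning it. Move $x$ to the bottom of that vote.

Now $c$ beats $x$, so $\delta_a(x)\ge0$ for all $a$. If $x$ was a helper of $a$, then it beat $a$ and $\delta_a(x)$ was $\alpha$. As $n$ is even, $x$ still beats or ties $a$, so now $\delta_a(x)\ge1-\alpha$. No other term of (5) changes.

*Case $\alpha\in[0,1/2]\cup\{1\}$.* If $\alpha\le1/2$, break all ties between $c$ and candidates outside $D$. No $\delta_a(x)$ decreases. Now every helper $x$ has $p(c,x)=1$, which for $\alpha=1$ was true from the start. So all values $\delta_a(x)$ of a helper are nonnegative, and its positive values are at least $1/2$.

For each $a$, put $2|D|$ of its helpers into $H$, or all of them if there are fewer. In the first case the sum in (5) is at least $|D|$. In the second, only nonpositive terms have been dropped. So $H$ is a support of size at most $2|D|^2=O(k^2)$.

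*Case $1/2<\alpha<1$.* Let $L=\lceil|D|/(1-\alpha)\rceil$, and start with $H_0=\emptyset$. While some $a$ has at least one and at most $|H_0|+L$ helpers outside $H_0$, add all of them to $H_0$. Each $a$ is treated at most once, so in the end $|H_0|\le2^{|D|}L$.

For every $a$ that still has helpers outside $H_0$, choose $|H_0|+L$ of them. Break the tie of every chosen candidate who ties $c$. Let $H$ consist of $H_0$ and the chosen candidates. Then $|H|=2^{O(k)}$, and the chosen candidates contribute nonnegatively to (5) for every $a$.

If all helpers of $a$ lay in $H_0$, then nonpositive terms have only been dropped or made nonnegative. So (5) remains nonnegative. For any other $a$, each member of $H_0$ contributes at least $\alpha-1$, and therefore
$$\sum_{x\in H}\delta_a(x)\ge-(1-\alpha)|H_0|+(1-\alpha)(|H_0|+L)\ge|D|.$$
Thus $H$ is a support. ∎

### Proof of Theorem 6

Let $s=h+4k+1$. If $m<9s^3$, use (F1). Assume from now on that $m\ge9s^3$.

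Suppose that $n\ge3$. For each set $H$ of at most $h$ candidates outside $D$, form $Y$ as in Lemma 3(b), and apply (F1) to the restriction to $D\cup H\cup Y$. Accept if $c$ is a possible winner of one of these restrictions. This is correct by Lemmas 3 and 5. There are $N^{O(h)}$ restrictions, each with $O(s^2)$ candidates, which gives the running time.

For $n\le2$, we claim that $c$ is a possible winner exactly when $\bigcap_vP_v=\emptyset$. The condition is necessary, since a candidate who is always above $c$ has a higher score. It is clearly sufficient for $n=1$.

For $n=2$, let $I$ be a set of $2k$ candidates other than $c$ that neither vote mentions. Complete vote $v$ as $P_v\succ c\succ I\succ\text{rest}$. Then $c$ ties the at most $2k$ members of $P_1\cup P_2$ and beats everyone else. The members of $I$ also tie all of $P_1\cup P_2$. No candidate outside $I\cup\{c\}$ beats any of the $2k$ members of $I$. Hence $c$ wins. ∎
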